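# Oblivious Dimension Reduction for k-Means with Extra Clusters – Beyond the $\varepsilon^{-2}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an oblivious random projection onto $m\in O(\frac{\log k}{\varepsilon})$ dimensions suffices to find, from the projected points alone, a clustering with $k^2$ clusters whose cost in the original space is at most $1+\varepsilon$ times the optimal $k$-means cost. The best previous bound is $O(\frac{\log(k/\varepsilon)}{\varepsilon^2})$ [Makarychev et al., STOC'19]. Our dimension is optimal for any sublinear number of clusters, and for small $\varepsilon$ it cannot be achieved with $o(k^2/\log k)$ clusters. For constant $k$, a single extra cluster lowers the optimal dimension from $\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-1})$.

We also determine the leading constant. For fixed $\varepsilon$, large $k$, and $k^{O(1)}\log n$ clusters, the threshold is $m=\frac{2\ln k}{\ln(1+\varepsilon)}$.

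## 1 Introduction

A common way to cluster $n$ points in $\mathbb R^d$, given as the rows of a matrix $A$, is to draw a random $d\times m$ matrix $S$ and cluster the rows of $AS$. If the distribution of $S$ does not depend on $A$, the sketch is *oblivious*. It can then be maintained under updates to the entries of $A$, or summed over servers that hold different features.

Becchetti et al. [2] and Makarychev, Makarychev, and Razenshteyn [13] showed that a logarithmic dependence of $m$ on $k$ suffices to preserve the cost of all $k$-clusterings. The sharper bound, from [13], is $m\in O(\varepsilon^{-2}\log(k/\varepsilon))$. The proof in [2] uses a *sketching tree*, which clusters the input, clusters each of the clusters, and so on. In the oblivious setting this tree is built on $A$ and appears only in the analysis.

We ask what happens if the tree is built on $AS$ and its leaves are returned as the answer. More generally, can additional clusters be traded for dimensions? The benchmark remains the optimal cost with $k$ clusters, as is usual for bi-criteria approximation. It turns out that two levels of the tree change the dependence on $\varepsilon$.

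> Project onto $O(\frac{\log k}{\varepsilon})$ dimensions, solve $k$-means, and solve $k$-means again inside every cluster. In the original space, the resulting $k^2$ clusters cost at most $1+\varepsilon$ times the optimal $k$-means cost.

In this dimension, the projection may distort the cost of even one fixed clustering by a factor of about $1\pm\sqrt{\varepsilon/\log k}$. The guarantee therefore does not come from cost preservation.

Table 1 lists our bounds. The first row is essentially the known rate and serves as a baseline. The second row determines the whole trade-off up to a factor $O(\log k)$; we leave this gap open. It implies that for $\varepsilon\in o(1/\log k)$, dimension $O(\varepsilon^{-1}\log k)$ requires $\Omega(k^2/\log k)$ clusters. The last row says that the best approximation factor obtainable from $m\in\Theta(\log k)$ dimensions is asymptotically $k^{2/m}$.

| Clusters returned | Sufficient | Necessary |
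|---|---|---|
| $k$ | $O(\frac{\log k}{\varepsilon^2})$ | $\Omega(\frac{\log k}{\varepsilon^2})$ |
| $k+j\le k^2$ | $O\big(\frac{\log k}{\varepsilon(\varepsilon+j/k^2)}\big)$ | $\Omega\big(\frac{\log k}{\varepsilon}+\frac{1}{\varepsilon(\varepsilon+j/k^2)}\big)$ |
| between $k^2$ and $o(n)$ | $O(\frac{\log k}{\varepsilon})$ | $\Omega(\frac{\log k}{\varepsilon})$ |
| between $k^{O_{\varepsilon,\nu}(1)}\log n$ and $o(n)$ | $\frac{(2+\nu)\ln k}{\ln(1+\varepsilon)}$ | $\frac{(2-\nu)\ln k}{\ln(1+\varepsilon)}$ |

Table 1: Target dimensions (Theorems 5.3, 7.4, 7.5 and Corollary 6.3). The lower bounds hold for every oblivious linear sketch and every decoder. In the last row, $\varepsilon,\nu>0$ are fixed and $k$ is large.

### Related Work

**Random Projections for k-Means.** Boutsidis et al. [3] obtained a $(2+\varepsilon)$-approximation in $O(k/\varepsilon^2)$ dimensions. Cohen et al. [6] improved the factor to $1+\varepsilon$ and also obtained $9+\varepsilon$ in $O(\varepsilon^{-2}\log k)$ dimensions. After [2, 13], Charikar and Waingarten [4] derived logarithmic bounds from coresets. All of these bounds are at least quadratic in $1/\varepsilon$. PCA achieves $\lceil k/\varepsilon\rceil$ dimensions [6], but is not oblivious. For low-rank approximation, $O(k/\varepsilon)$ oblivious dimensions suffice when one wants a good solution rather than its cost [5, 16]. Our results give a counterpart for $k$-means.

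**Additional Centers.** Recursive $k$-means decompositions were used by Feldman, Schmidt, and Sohler [7] before [2]. Bi-criteria algorithms such as [14] use extra centers to save running time. We use them to make up for missing information.

**Aggregation and Decoding.** In least-squares regression, selecting one of several predictors from $m$ samples has excess risk of order $m^{-1/2}$, while combining them achieves $m^{-1}$. Audibert's star estimator [1] does so by combining only two; see Liang, Rakhlin, and Sridharan [11] for general classes. Section 5 uses the same mechanism, with the columns of $S$ as samples. The additional difficulty is to control $k^n$ clusterings with no dependence on $n$ or $d$. Section 6 uses the progressive mixtures of density estimation [18].

Jalali and Maleki [10] recover a vector near an arbitrary codebook by choosing the nearest projected codeword. For $m\gg\log k$, their bound gives a factor $1+O(\sqrt{\log k/m})$. Our threshold corresponds to the capacity of the Gaussian channel, as does the threshold of Reeves, Xu, and Zadik [15] for sparse regression with Gaussian noise.

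**Organization.** Section 2 fixes notation and Section 3 explains the ideas. Sections 4 and 5 present and analyze the two-level decomposition. Section 6 proves the sharp upper bound and Section 7 the lower bounds. Two elementary proofs are deferred to Appendix A, and Appendix B discusses running time.

## 2 Preliminaries

Points are row vectors, $k\ge2$, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We identify a clustering of $[n]$ with the $n\times n$ orthogonal projection $Y$ that replaces each row by the centroid of its cluster. The trace of $Y$ is the number of clusters. Set $\mathrm{cost}_A(Y)=\|(I-Y)A\|^2$, and let $\mathrm{OPT}_K(A)$ be the minimum cost with at most $K$ clusters. We write $\mathrm{OPT}=\mathrm{OPT}_k(A)$, fix a clustering $P$ attaining it, and let $B=AS$.

**Definition 2.1.** *An $(\varepsilon,k,K)$-scheme of dimension $m$ consists, for all $n$ and $d$, of a distribution over matrices $S\in\mathbb R^{d\times m}$ and a possibly randomized decoder. The decoder maps $(S,AS)$ to a clustering $Z$ with at most $K$ clusters. For every $A\in\mathbb R^{n\times d}$, we require $\mathrm{cost}_A(Z)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. The bound $K\geq k$ may depend on $n$.*

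**Lemma 2.2** (folklore).

1. *Points $x_1,\dots,x_t$ with centroid $\mu$ satisfy $\sum_{i,i'}\|x_i-x_{i'}\|^2=2t\sum_i\|x_i-\mu\|^2$, and $\mu$ minimizes the sum of squared distances.*
2. *If $Z$ refines $Y$, then $\mathrm{cost}_A(Y)-\mathrm{cost}_A(Z)=\|(Z-Y)A\|^2$.*

We call the quantity in the second item the *gain* of $Z$ over $Y$.

**Random Projections.** In all upper bounds, $S$ has independent $N(0,1/m)$ entries. For fixed $v\ne0$ and $u\ge1$, the standard chi-squared tail bounds give
$$\Pr\big[\|vS\|\le\|v\|/u\big]\le(\sqrt e/u)^m,\qquad \Pr\big[\|vS\|\ge2\|v\|\big]\le e^{-m/2}.\tag{1}$$

**Theorem 2.3** (Matrix Deviation Inequality [12]). *Let $\mathcal T$ be a subset of the unit ball of $\mathbb R^d$, let $g$ be a standard Gaussian vector, and let $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}|\langle v,g\rangle|$. With probability at least $1-\delta$,*
$$\sup_{v\in\mathcal T}\big|\|vS\|-\|v\|\big|\in O\left(\frac{w(\mathcal T)+\sqrt{\log(2/\delta)}}{\sqrt m}\right).$$

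## 3 Our Techniques

Consider a point at distance about 1 from two centers that are $\Delta$ apart. The sketch estimates the difference of the two squared distances with error about $\Delta/\sqrt m$. It may therefore choose a center that is worse by this amount, which for constant $\Delta$ forces $m\approx\varepsilon^{-2}$.

Now open a center at the midpoint. A point for which the choice was close saves about $\Delta^2/4$ by moving there. Its net loss is about $\Delta/\sqrt m-\Delta^2/4\le1/m$, for every $\Delta$. There are $\binom k2$ midpoints, which suggests the number of clusters.

The decoder does not know the optimal centers, so we argue with clusterings instead. Let $Y$ be optimal for the sketch, let $W$ be the common refinement of $Y$ and $P$, and let $a^2$ be the gain of $W$ over $Y$. Normalize $\mathrm{OPT}=1$. We show that the projection preserves the *square root* of such gains up to an additive $\tau\approx\sqrt{\log k/m}$. It follows that $Y$ is suboptimal by $O(\tau a+\tau^2)$. Since $W$ is a candidate for the second level of the tree, that level recovers about $a^2$. Only $O(\tau^2)$ remains.

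Uniform convergence loses constant factors, so the sharp bound needs another argument. We read the coordinates of a projected point one at a time and predict each from the previous ones. Not knowing the point's center adds only about $\ln k$ to the total logarithmic loss. If our predictions of the point had squared error $\rho$ times the optimal one throughout, every coordinate would add $\frac12\ln\rho$. Hence $\rho$ is at most about $k^{2/m}$. This predictor uses the optimal centers, but it is needed only in the analysis. The decoder just cuts the sketch into small pieces.

For the lower bounds, we fix $k$ centers with heavy points. We place the other points near ties, and break each tie by a shift too small for the sketch to detect. One extra center can help only one of the $\binom k2$ kinds of ties.

## 4 A Two-Level Cluster Decomposition

Let $0\le j\le k^2-k$ be the number of extra clusters, and set $\eta=j/(k^2-k)$.

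---
**Algorithm 1** Two-Level Tree

1. Compute an optimal $k$-means clustering $Y$ of $B=AS$.
2. Among the refinements of $Y$ with at most $k+j$ clusters, return a clustering $Z$ that minimizes $\mathrm{cost}_B(Z)$.

---

We use the following property of the second step, proved in Appendix A.

**Lemma 4.1.** *Let $W$ be obtained by splitting every cluster of $Y$ into at most $k$ parts. Then $\|(Z-Y)B\|^2\ge\eta\|(W-Y)B\|^2$.*

For $\eta=1$, this property also holds if step 2 simply solves $k$-means inside every cluster of $Y$, as in the introduction.

## 5 Analysis of the Random Projection

The main technical lemma of this section concerns all nested pairs of clusterings at once.

**Lemma 5.1.** *Let $L\ge k$. There is $\tau\in O(\sqrt{\log(L/\delta)/m})$ such that, with probability at least $1-\delta$, every clustering $Y$ and every refinement $Z$ of $Y$ with at most $L$ clusters satisfy*
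$$\big|\|(Z-Y)B\|-\|(Z-Y)A\|\big|\le\tau\left(\sqrt{\mathrm{cost}_A(Y)}+\sqrt{\mathrm{OPT}}\right).$$

*Proof.* Write $A_i=c_i+R_i$, where $c_i=(PA)_i$. For nonempty $U\subseteq[n]$, define
$$\omega(U)=\frac{\mathrm{OPT}}L+\sum_{i\in U}\|R_i\|^2,\qquad v_U=\frac{\sum_{i\in U}R_i}{\sqrt{|U|\,\omega(U)}}.$$
If $\mathrm{OPT}=0$, set $v_U=0$ instead. Otherwise, Cauchy–Schwarz gives $\|v_U\|\le1$ and, for $h=4\ln L$,
$$\langle v_U,g\rangle^2\le\frac{\sum_{i\in U}\langle R_i,g\rangle^2}{\omega(U)}\le h+\frac L{\mathrm{OPT}}\sum_{i=1}^n\big(\langle R_i,g\rangle^2-h\|R_i\|^2\big)_+ .$$
The right-hand side does not depend on $U$. A standard normal $\chi$ satisfies $\mathbb E(\chi^2-h)_+\le4\,\mathbb Ee^{(\chi^2-h)/4}=4\sqrt2/L$. Hence $\mathbb E\sup_U\langle v_U,g\rangle^2\le4\ln L+6$.

Let $\mathcal T$ be the symmetric convex hull of all $v_U$ and of the at most $k^2$ normalized differences between distinct optimal centers. Then $w(\mathcal T)\in O(\sqrt{\log L})$. By Theorem 2.3 and homogeneity, there is $\tau_0\in O(\sqrt{\log(L/\delta)/m})$ such that, with probability at least $1-\delta$,
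$$\big|\|vS\|-\|v\|\big|\le\tau_0t\qquad\text{for all }t\ge0\text{ and }v\in t\mathcal T.\tag{2}$$

Let $i\in U\subseteq V$, where $U$ is a cluster of $Z$ and $V$ is a cluster of $Y$. Row $i$ of $(Z-Y)A$ equals
$$\frac1{|U||V|}\sum_{p\in U,\,q\in V}(c_p-c_q)+\sqrt{\frac{\omega(U)}{|U|}}\,v_U-\sqrt{\frac{\omega(V)}{|V|}}\,v_V.$$
It therefore lies in $t_i\mathcal T$, where
$$t_i=\frac1{|U||V|}\sum_{p\in U,\,q\in V}\|c_p-c_q\|+\sqrt{\frac{\omega(U)}{|U|}}+\sqrt{\frac{\omega(V)}{|V|}}.$$
We sum the square of each term over $i$. By Jensen's inequality and Lemma 2.2, the first term gives at most
$$\sum_V\frac1{|V|}\sum_{p,q\in V}\|c_p-c_q\|^2=2\|(I-Y)PA\|^2\le2\left(\sqrt{\mathrm{cost}_A(Y)}+\sqrt{\mathrm{OPT}}\right)^2.$$
The other two give $\sum_U\omega(U)$ and $\sum_V\omega(V)$, each at most $2\,\mathrm{OPT}$. Thus $\|t\|\le\sqrt2\,(\sqrt{\mathrm{cost}_A(Y)}+3\sqrt{\mathrm{OPT}})$.

By (2), the vectors of row norms of $(Z-Y)B$ and $(Z-Y)A$ are at distance at most $\tau_0\|t\|$. The claim follows with $\tau=3\sqrt2\,\tau_0$. $\square$

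The next lemma is deterministic. Its slack $\zeta$ is needed only in Appendix B.

**Lemma 5.2.** *Suppose the conclusion of Lemma 5.1 holds with $\tau\le1/4$. Let $Z$ refine $Y$, let $W$ be the common refinement of $Y$ and $P$, and suppose $Z$ and $W$ have at most $L$ clusters. Assume that for some $\eta\in[0,1]$ and $0\le\zeta\le\mathrm{OPT}$,*
$$\mathrm{cost}_B(Y)\le\mathrm{cost}_B(P)+\zeta,\qquad\|(Z-Y)B\|^2\ge\eta\|(W-Y)B\|^2-\zeta.$$
*Then $\mathrm{cost}_A(Z)\le\mathrm{OPT}+2\zeta+O(\min\{\tau,\tau^2/\eta\})\cdot\mathrm{OPT}$.*

*Proof.* Let $r=\sqrt{\mathrm{OPT}}$ and
$$a=\|(W-Y)A\|,\qquad b=\|(W-P)A\|,\qquad z=\|(Z-Y)A\|.$$
Let $\hat a,\hat b,\hat z$ be the same quantities for $B$. By Lemma 2.2,
$$\mathrm{cost}_A(Z)-\mathrm{OPT}=a^2-b^2-z^2,$$
and the assumptions read $\hat a^2-\hat b^2\le\zeta$ and $\hat z^2\ge\eta\hat a^2-\zeta$.

We have $b\le r$ and $\mathrm{cost}_A(Y)=\mathrm{cost}_A(W)+a^2\le(r+a)^2$. By Lemma 5.1, each of $a,b,z$ is therefore within $\alpha:=\tau(2r+a)$ of its sketched version. Now $\hat a\le\hat b+\sqrt\zeta\le2r+\alpha$, so $\alpha\le\tau(4r+2\alpha)$. This gives
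$$\alpha\le8\tau r,\qquad\hat a\le4r.\tag{3}$$

If $b>a$ or $z>a$, there is nothing to prove. Otherwise, each of $a^2,b^2,z^2$ is within $\alpha(2a+\alpha)\le2\alpha\hat a+3\alpha^2$ of its sketched version. Hence
$$\begin{aligned}a^2-b^2-z^2&\le\hat a^2-\hat b^2-\hat z^2+6\alpha\hat a+9\alpha^2\\&\le2\zeta+(6\alpha\hat a-\eta\hat a^2)+9\alpha^2\\&\le2\zeta+\min\{24\alpha r,\ 9\alpha^2/\eta\}+9\alpha^2.\end{aligned}$$
Substituting (3) proves the lemma. $\square$

**Theorem 5.3.** *Let $\varepsilon\in(0,1)$ and $0\le j\le k^2-k$. For a suitable*
$$m\in O\left(\frac{\log(k/\delta)}{\varepsilon(\varepsilon+j/k^2)}\right),$$
*the output of Algorithm 1 has at most $k+j$ clusters and satisfies $\mathrm{cost}_A(Z)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 5.1 with $L=k^2$, choosing $m$ so that $\tau^2\le c\,\varepsilon(\varepsilon+\eta)$ for a small constant $c$. By the optimality of $Y$ and Lemma 4.1, Lemma 5.2 applies with $\zeta=0$. If $\eta\le\varepsilon$, then $\tau\le\sqrt{2c}\,\varepsilon$. Otherwise $\tau^2/\eta\le2c\,\varepsilon$. $\square$

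## 6 The Leading Constant

In this section, $k^{2/m}\le\rho_0$ for a fixed $\rho_0>1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters, but not on $k,m,n,d$ or the points. We first estimate a single point whose distance to the centers is known up to a constant factor.

**Lemma 6.1.** *Fix $\rho_1>\rho_0$ and $\Lambda\ge1$. There is $c>0$ such that the following holds for all sufficiently large $m$. For every set $\mathcal C\subset\mathbb R^d$ of at most $k$ points and every $s>0$, there is a randomized map $\Phi_s:\mathbb R^m\to\mathbb R^d$, depending on $\mathcal C$ and $S$, with this property. If $r=\mathrm{dist}(x,\mathcal C)\in[s/\Lambda,\Lambda s]$, then with probability at least $1-e^{-cm}$ over $S$,*
$$\Pr_{\Phi_s}\big[\|\Phi_s(y)-x\|^2>\rho_1r^2\big]\le e^{-cm}\qquad\text{for every }y\text{ with }\|y-xS\|\le cr.\tag{4}$$

*Proof.* Scale so that $s=1$, and fix $\rho_2\in(\rho_0,\rho_1)$. We will choose constants $\nu$ small, then $\kappa$ small, then $N$ large. Let $g_1,\dots,g_m$ be the columns of $\sqrt m\,S$, and let $m_1=\lfloor(1-\nu)m\rfloor$.

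*The estimator.* First add noise: set $u_t=\sqrt m\,y_t+(\nu/\Lambda)\xi_t$, with independent standard normals $\xi_t$. An *expert* is a pair $(a,\sigma)$, where $a\in\mathcal C$ and $\sigma$ belongs to a geometric grid of ratio $1+\nu$ that starts at $1/\Lambda$ and covers $[1/\Lambda,2\Lambda]$. There are $O(k)$ experts. At time $t$, the expert predicts the density of $N(\langle a,g_t\rangle,\sigma^2)$ for $u_t$. All these densities are bounded by $\Lambda$.

For each $t\le m_1$, do the following.

1. Weight the experts in proportion to the likelihood they gave to $u_1,\dots,u_{t-1}$. Let $p_t$ be the weighted average of their predictions at time $t$.
2. Sample $N$ experts independently according to these weights. Let $q_t$ be the average of their predictions, and let $E_t$ be the linear span of their centers.

Return a point $z\in\bigcup_tE_t$ that minimizes $\sum_{t>m_1}(u_t-\langle z,g_t\rangle)^2$.

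We first analyze the input $y=xS$, taking probabilities over both $S$ and the estimator. Put $\tilde x=(x,\nu/\Lambda)$ and $\tilde g_t=(g_t,\xi_t)$, and regard $\mathcal C$ as a subset of $\mathbb R^d\times\{0\}$. Then $u_t=\langle\tilde x,\tilde g_t\rangle$, and $\tilde r=\mathrm{dist}(\tilde x,\mathcal C)$ lies in $[r,(1+\nu)r]$. Write $H(\sigma)=\ln(\sigma\sqrt{2\pi e})$ and $D=\sqrt{\rho_2}\,\tilde r$.

*The mixture predicts well.* The product $\prod_{t\le m_1}p_t(u_t)$ telescopes to the average likelihood of the experts. Consider the expert with the nearest center and $\sigma\in[\tilde r,(1+\nu)\tilde r]$. By chi-squared concentration, its log-likelihood is at least $-m_1(H(\tilde r)+2\nu)$ with probability $1-e^{-\Omega(m)}$. Recall that $\ln k\le\frac m2\ln\rho_0$ and $H(D)=H(\tilde r)+\frac12\ln\rho_2$. For small $\nu$ and large $m$, we obtain
$$\frac1{m_1}\sum_{t\le m_1}\ln p_t(u_t)\ge-H(\tilde r)-2\nu-\frac{\ln k+O(1)}{m_1}>-H(D)+4\nu.\tag{5}$$

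*Some span is close to the point.* Call $t$ *far* if $\mathrm{dist}(\tilde x,E_t)>D$. Given the past and $\tilde g_t$, the value $q_t(u_t)$ is an average of $N$ independent variables in $[0,\Lambda]$ with mean $p_t(u_t)$. Thus, conditioned on the past,
$$\mathbb E\,\big|\ln(p_t(u_t)+\kappa)-\ln(q_t(u_t)+\kappa)\big|\le\frac\Lambda{\kappa\sqrt N}\le\nu.\tag{6}$$

Next, condition on the past, on a sample for which $t$ is far, and on the projection of $\tilde g_t$ onto $E_t$. This fixes the density $q_t$, while $u_t$ remains Gaussian with variance greater than $D^2$. So $u_t$ is distributed as $u'+D\chi$, with $\chi$ standard normal and independent of $u'$. Fix $u'$ too, and let
$$\psi(u)=q_t(u)+\kappa e^{-\nu(u-u')^2/D^2}.$$
Then $q_t(u_t)+\kappa\le e^{\nu\chi^2}\psi(u_t)$. Gibbs' inequality gives $\mathbb E\ln\psi(u_t)\le-H(D)+\ln\int\psi$. Since $D\le2\Lambda\sqrt{\rho_2}$, for small $\kappa$ we get
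$$\mathbb E\ln(q_t(u_t)+\kappa)\le\nu-H(D)+\ln\left(1+\kappa D\sqrt{\pi/\nu}\right)\le-H(D)+2\nu.\tag{7}$$

Define
$$X_t=\big|\ln(p_t(u_t)+\kappa)-\ln(q_t(u_t)+\kappa)\big|+\mathbf 1[t\text{ is far}]\,\big(\ln(q_t(u_t)+\kappa)+H(D)\big).$$
These variables are bounded by a constant. By (6) and (7), their means given the past are at most $3\nu$. Azuma's inequality shows that their average is at most $4\nu$ with probability $1-e^{-\Omega(m)}$. For far $t$ we have $X_t\ge\ln p_t(u_t)+H(D)$. By (5), some $t$ is therefore not far.

*Selection.* The vectors $\tilde g_t$ with $t>m_1$ are independent of the spans. There are at most $m$ spaces $\mathrm{span}(E_t,\tilde x)$, each of dimension at most $N+1$. By Theorem 2.3, with probability $1-e^{-\Omega(m)}$, the last $m-m_1\ge\nu m$ coordinates preserve all norms in these spaces up to $1\pm\nu$, after normalization. For small $\nu$, the output then satisfies
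$$\|z-x\|\le\|z-\tilde x\|\le\tfrac{1+\nu}{1-\nu}D\le\sqrt{\rho_1}\,r.$$

*Perturbed inputs.* We have bounded the failure probability at $y=xS$ by $e^{-c_1m}$ for some $c_1>0$. By Markov's inequality, outside a set of matrices $S$ of probability $e^{-c_1m/2}$, the failure probability given $S$ is at most $e^{-c_1m/2}$. Fix such an $S$.

Replacing $xS$ by a vector $y$ as in (4) amounts to shifting $\xi$ by a vector $b$ with $\|b\|^2\le mc^2\Lambda^4/\nu^2$. By Cauchy–Schwarz, such a shift raises a Gaussian probability $p$ to at most $\sqrt p\,e^{\|b\|^2/2}$. This proves (4) for small $c$. $\square$

The next theorem places no limit on the number of clusters.

**Theorem 6.2.** *For all $\rho>\rho_0>1$, there is a constant $C$ with the following property. If $m\ge C$ and $k^{2/m}\le\rho_0$, then with probability at least $1-e^{-m/C}$, every clustering $Y$ satisfies*
$$\mathrm{cost}_A(Y)\le\rho\cdot\mathrm{OPT}+C\cdot\mathrm{cost}_B(Y).$$

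*Proof.* Let $\mathcal C$ be the set of optimal centers and $c_i$ the one nearest to $A_i$. Put $r_i=\|A_i-c_i\|$ and $\hat r_i=\|(A_i-c_i)S\|$. Let $\lambda=4\rho_0$, and apply Lemma 6.1 with $\Lambda=2\lambda$ and some $\rho_1\in(\rho_0,\rho)$. We may assume $c\le1/(2\lambda)$. By (1) and a union bound, with probability at least $1-2^{-m}$,
$$\|a-a'\|\le\lambda\|(a-a')S\|\qquad\text{for all }a,a'\in\mathcal C.\tag{8}$$

Call $i$ *typical* if $r_i>0$ and the following conditions hold:

1. $\hat r_i\le2r_i$;
2. $\|A_i-a\|\le\lambda\|(A_i-a)S\|$ for all $a\in\mathcal C$;
3. (4) holds for $x=A_i$ and every power of two $s\in[r_i/\Lambda,\Lambda r_i]$.

Each $i$ with $r_i>0$ is typical with probability $1-e^{-\Omega(m)}$. Since $\mathbb E\hat r_i^4\le3r_i^4$, Cauchy–Schwarz and Markov's inequality show that, with probability $1-e^{-\Omega(m)}$,
$$\sum_{i\text{ not typical}}(r_i^2+\hat r_i^2)\le e^{-\Omega(m)}\,\mathrm{OPT}.\tag{9}$$
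Fix $S$ satisfying (8) and (9).

For $y\in\mathbb R^m$, let $a(y)\in\mathcal C$ minimize $\|y-aS\|$, and call the minimum $s(y)$. If $s(y)=0$, set $\Psi(y)=a(y)$. Otherwise, let $s$ be the power of two in $[s(y),2s(y))$, and let $\Psi(y)$ be the projection of $\Phi_s(y)$ onto the ball of radius $2\lambda s(y)$ around $a(y)$.

Given $Y$, let $y_i=(YB)_i$ and $h_i=\|y_i-B_i\|$, so that $\sum_ih_i^2=\mathrm{cost}_B(Y)$. Evaluate $\Psi$ once per cluster. By Lemma 2.2,
$$\mathrm{cost}_A(Y)\le\sum_i\mathbb E_\Psi\|\Psi(y_i)-A_i\|^2.$$
We always have $s(y_i)\le\|y_i-c_iS\|\le\hat r_i+h_i$. By (8), $\|a(y_i)-c_i\|\le2\lambda(\hat r_i+h_i)$, and so
$$\|\Psi(y_i)-A_i\|\le r_i+4\lambda(\hat r_i+h_i).\tag{10}$$

Suppose $i$ is typical and $h_i\le cr_i$. Conditions 1 and 2 give $h_i\le r_i/(2\lambda)\le s(y_i)\le3r_i$, so condition 3 covers the chosen scale. Moreover,
$$\|A_i-a(y_i)\|\le\lambda(s(y_i)+h_i)\le2\lambda s(y_i).$$
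Thus the ball contains $A_i$, and projecting onto it cannot increase the error. By (4) and (10), the index $i$ contributes at most $(\rho_1+e^{-\Omega(m)})r_i^2$.

If $i$ is typical and $h_i>cr_i$, then by (10) it contributes $O(h_i^2)$. If $i$ is not typical, it contributes $O(r_i^2+\hat r_i^2+h_i^2)$. Summing and using (9) proves the theorem. $\square$

**Corollary 6.3.** *Fix $\varepsilon,\nu>0$. For all sufficiently large $k$, there is an $(\varepsilon,k,k^{O(1)}\log n)$-scheme of dimension $m=\big\lfloor\frac{(2+\nu)\ln k}{\ln(1+\varepsilon)}\big\rfloor$.*

*Proof.* For large $k$, Theorem 6.2 applies with constants $\rho_0<\rho<1+\varepsilon$. The decoder uses rings and nets as in [9]. It computes optimal centers for $B$ and sets $r^2=\mathrm{OPT}_k(B)/n$. Around each center, and for $0\le i\le\lceil\log_2n\rceil$, it covers the ball of radius $2^ir$ by at most $(3/\gamma)^m$ balls of radius $\gamma2^ir$. It then groups the rows by their nearest ball center.

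This gives $k^{O(1)}\log n$ clusters for constant $\gamma$. A row at distance $t$ from its optimal center is within $\gamma\max\{r,2t\}$ of a ball center, so the cost on $B$ is at most $5\gamma^2\mathrm{OPT}_k(B)$. Finally, $\mathrm{OPT}_k(B)\le\mathrm{cost}_B(P)\le10\,\mathrm{OPT}$ with probability at least $0.9$, by Markov's inequality. Choose $\gamma$ so that $\rho+50C\gamma^2\le1+\varepsilon$. $\square$

## 7 Lower Bounds

All of our lower bounds come from one construction.

**Definition 7.1.** *For $T\ge2$, an $(\ell,T)$-gadget consists of $k$ points called anchors and $\ell$ points called types, all in some $\mathbb R^D$, such that:*

1. *every anchor is at distance at least 1 from all other anchors and all types;*
2. *distinct types are at distance at least $\sqrt2$;*
3. *for every type $p$, there are orthonormal vectors $u_{p,1},\dots,u_{p,T}$ such that each $p+u_{p,t}$ is an anchor.*

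The anchors $e_1,\dots,e_k$ with the single type $0$ form a $(1,k)$-gadget. The same anchors with the types $e_a+e_b$, $a<b$, form a $(\binom k2,2)$-gadget.

Fix $\Delta,\sigma>0$ and $\gamma\in(0,1)$, and let $n$ tend to infinity through multiples of $\ell$. We build a matrix $A_0$ with $D+n$ columns and $\Theta(n)$ rows.

- For each anchor $a$, there are $\lceil4/\gamma^2\rceil n$ rows equal to $(\Delta a,0)$.
- There are $n$ *free* rows, $n/\ell$ of each type. A free row $i$ of type $p$ draws an independent uniform label $t_i\in[T]$. It equals $(s_i,e_i)$, where
$$s_i=\Delta p+\sigma(u_{p,t_i}-\bar u_p),\qquad\bar u_p=\frac1T\sum_tu_{p,t}.$$

The input is $A=A_0G$, where $G$ has $d=n^2$ columns and independent $N(0,1/d)$ entries. With probability $1-o(1)$, all singular values of $G$ are $1\pm o(1)$. The costs of all clusterings of $A$ and $A_0$ then agree up to a factor $1\pm o(1)$.

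Fix $S$ and the decoder's randomness. Let $Q\in\mathbb R^{d\times m}$ have orthonormal columns whose span contains the columns of $S$. Then $\sqrt d\,GQ$ is a standard Gaussian matrix. Call its first $D$ rows $\Gamma$ and its remaining rows $\xi_1,\dots,\xi_n$. Since $AS=A_0(GQ)Q^TS$, the decoder's output $Y$ is determined by
$$\mathcal F=(\Gamma,y_1,\dots,y_n),\qquad y_i=s_i\Gamma+\xi_i.$$
Given $\mathcal F$, the labels are independent. Let $\pi_i\in\mathbb R^T$ be the posterior of $t_i$, and set
$$\theta^2=\frac1n\sum_i\Big\|\pi_i-\frac1T\mathbf 1\Big\|^2.$$

**Lemma 7.2.** *Suppose the decoder returns at most $K=k+j\in o(n)$ clusters. Let $\beta=\min\{1,j/\ell\}$ and $v=1+\Delta^2+(1-\frac1T)(\sigma^2-2\Delta\sigma)$. With probability $1-o(1)$, we have $\mathrm{OPT}/n\le v+o(1)$ and*
$$\frac{\mathrm{cost}_A(Y)}n\ge v+2\Delta\sigma\Big(1-\frac1T-\theta\Big)-(\beta+\gamma)\Delta^2-\sigma^2\theta^2-o(1).$$

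*Proof.* It suffices to consider $A_0$. Assigning each free row $i$ of type $p$ to the center $(\Delta(p+u_{p,t_i}),0)$ costs $v$ per row, and the anchor rows cost nothing. This proves the first claim.

The last $n$ columns contribute $n-\sum_{i\text{ free}}Y_{ii}\ge n-K$ to the cost of $Y$. Let $X$ consist of the first $D$ columns, and write $X=\bar X+N$ with $\bar X=\mathbb E[X\mid\mathcal F]$. Then
$$\mathrm{cost}_X(Y)=\mathrm{cost}_{\bar X}(Y)+2\langle(I-Y)\bar X,N\rangle+\|N\|^2-\|YN\|^2.$$
Given $\mathcal F$, the clustering $Y$ is fixed, and the rows of $N$ are independent, centered, and bounded. The inner product has mean 0 and variance $O(n)$. The term $\|YN\|^2$ has mean $O(K)$. The term $\|N\|^2$ has variance $O(n)$ and mean $\sigma^2\sum_i(1-\|\pi_i\|^2)=n\sigma^2(1-\frac1T-\theta^2)$. Hence, with probability $1-o(1)$,
$$\mathrm{cost}_{A_0}(Y)\ge n+\mathrm{OPT}_K(\bar X)+n\sigma^2\Big(1-\frac1T-\theta^2\Big)-o(n).\tag{11}$$

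Let $X_0$ be obtained from $X$ by replacing each $s_i$ with its scaled type $\Delta p$. We claim that
$$\mathrm{OPT}_K(X_0)\ge n\Delta^2(1-\beta-\gamma).\tag{12}$$
We may assume $\Delta=1$ and $j<\ell$. Consider any $K$ centers. If some anchor has no center within distance $\gamma/2$, its copies alone cost at least $n$. Otherwise, $k$ distinct centers lie within $\gamma/2$ of the anchors, and a free row served by one of them pays at least $1-\gamma$. Each of the other $j$ centers may be assumed to serve whole types. If it serves $t$ types, their rows pay at least $(t-1)n/\ell$ by Lemma 2.2. Summing gives (12).

Finally, $\|\bar X-X_0\|=\sigma\theta\sqrt n$, and $\sqrt{\mathrm{OPT}_K(\cdot)}$ is 1-Lipschitz. Using $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$, we obtain
$$\mathrm{OPT}_K(\bar X)\ge n\Delta^2(1-\beta-\gamma)-2n\Delta\sigma\theta.$$
Substituting into (11) proves the second claim. $\square$

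To bound $\theta$, we use the following inequality, proved in Appendix A.

**Lemma 7.3.** *Every distribution $\pi$ on $[T]$, $T\ge2$, satisfies $\|\pi-\frac1T\mathbf 1\|^2\le\frac4{\ln T}\,\mathrm{KL}(\pi\,\|\,\frac1T\mathbf 1)$.*

**Theorem 7.4.** *Let $\varepsilon\le1/256$.*

1. *Every $(\varepsilon,k,K)$-scheme with $K\in o(n)$ has dimension $\Omega(\varepsilon^{-1}\log k)$.*
2. *Every $(\varepsilon,k,k+j)$-scheme has dimension $\Omega\big(\frac1{\varepsilon(\varepsilon+j/k^2)}\big)$.*
3. *Every $(\varepsilon,k,k)$-scheme has dimension $\Omega(\varepsilon^{-2}\log k)$.*

*Proof.* Take an $(\ell,T)$-gadget. In the first item, use the upper bound 1 for $\beta$. Set
$$\gamma=\varepsilon,\qquad\sigma^2=64\varepsilon(\varepsilon+\beta),\qquad\Delta=\frac\sigma{4(\varepsilon+\beta)}.$$
Then $\Delta\sigma=16\varepsilon$, $(\beta+\gamma)\Delta^2=4\varepsilon$, and $\sigma^2\le128\varepsilon$. Also $\Delta^2\le4$, so $v\le5.5$. If $\theta\le1/8$, Lemma 7.2 gives
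$$\mathrm{cost}_A(Y)/n\ge v+12\varepsilon-4\varepsilon-2\varepsilon-o(1)=v+6\varepsilon-o(1),$$
and the scheme fails.

The mutual information between $t_i$ and $y_i$ given $\Gamma$ is at most the expected divergence of $N(s_i\Gamma,I)$ from $N(\Delta p\Gamma,I)$. This is at most $m\sigma^2/2$. Lemma 7.3 therefore gives $\mathbb E\theta^2\le2m\sigma^2/\ln T$. If $m\le\frac{\ln T}{256\sigma^2}$, then $\theta\le1/8$ with probability at least $1/2$, and the scheme fails on our random input with probability at least $1/2-o(1)$. Consequently,
$$m>\frac{\ln T}{2^{14}\,\varepsilon(\varepsilon+\beta)}.$$
The $(1,k)$-gadget gives items 1 and 3. The $(\binom k2,2)$-gadget gives item 2. $\square$

**Theorem 7.5.** *Fix $\varepsilon>0$ and $\nu\in(0,1)$. For all sufficiently large $k$, every $(\varepsilon,k,K)$-scheme with $K\in o(n)$ has dimension greater than $\frac{(2-\nu)\ln k}{\ln(1+\varepsilon)}$.*

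*Proof.* Suppose $m$ is at most this value. Choose constants $\sigma,\gamma$ with $(1-\gamma)\sigma^2>\varepsilon$ and $\frac m2\ln(1+\sigma^2)\le(1-\nu/3)\ln k$. Use the $(1,k)$-gadget with $\Delta=\sigma$, so that $v=1+\sigma^2/k$.

We bound $\theta$ by the standard strong converse for channel coding (cf. [17]). Given $\Gamma$, observing $y_i$ is equivalent to observing $z=\sigma e_{t_i}\Gamma+\xi_i$. The log-likelihood ratio of $N(\sigma e_{t_i}\Gamma,I)$ against $N(0,(1+\sigma^2)I)$ at $z$ is
$$\imath=\frac m2\ln(1+\sigma^2)+\frac{\|z\|^2}{2(1+\sigma^2)}-\frac{\|\xi_i\|^2}2.$$
It has mean $\frac m2\ln(1+\sigma^2)$ and variance at most $2m$.

Let $h=(1-\nu/6)\ln k$. Under the reference distribution, $z$ is independent of $t_i$, and any guess of $t_i$ is correct with probability $1/k$. Under the true distribution, a guess is therefore correct with probability at most $\Pr[\imath>h]+e^h/k$. By Chebyshev's inequality, this tends to 0 as $k\to\infty$. Hence
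$$\mathbb E\theta^2\le\mathbb E\|\pi_i\|^2\le\mathbb E\max_t\pi_i(t)\to0.$$

Letting first $n$ and then $k$ grow, Lemma 7.2 shows that $\mathrm{cost}_A(Y)/\mathrm{OPT}\ge1+(1-\gamma)\sigma^2-o(1)>1+\varepsilon$ with probability $1-o(1)$. $\square$

## A Deferred Proofs

*Proof of Lemma 4.1.* Let $W$ split the cluster $V$ of $Y$ into $t_V$ parts, with gain $g_V$ on $B$. Put $J=\sum_V(t_V-1)\le k^2-k$ and $g=\sum_Vg_V$. If $J\le j$, then $W$ is itself a candidate in step 2 of Algorithm 1.

Otherwise, we merge parts as in Ward's method [8]. Choose $V$ with $t_V\ge2$ and $g_V/(t_V-1)\le g/J$. Let its parts have sizes $w_a$ and centroids $\mu_a$. Merging parts $a$ and $b$ lowers the gain by $\ell_{ab}=\frac{w_aw_b}{w_a+w_b}\|\mu_a-\mu_b\|^2$. By Lemma 2.2,
$$\sum_{a<b}(w_a+w_b)\ell_{ab}=|V|\,g_V,\qquad\text{while}\qquad\sum_{a<b}(w_a+w_b)=|V|(t_V-1).$$
So some merge loses at most $g/J$. It reduces $J$ by one and retains a gain of at least $g(J-1)/J$. Repeating until $j$ extra clusters remain leaves a gain of at least $gj/J\ge\eta g$. $\square$

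*Proof of Lemma 7.3.* Let $\varphi(z)=z\ln z-z+1$. The ratio
$$\frac{\varphi(z)}{(z-1)^2}=\int_0^1\frac{1-u}{1+u(z-1)}\,du$$
is decreasing in $z$. Since $T\pi(t)\le T$,
$$\mathrm{KL}\Big(\pi\,\Big\|\,\frac1T\mathbf 1\Big)=\frac1T\sum_t\varphi(T\pi(t))\ge\frac{T\varphi(T)}{(T-1)^2}\Big\|\pi-\frac1T\mathbf 1\Big\|^2.$$
The coefficient is at least $\varphi(T)/T=\ln T-1+1/T$, which is at least $\frac14\ln T$ for $T\ge2$. $\square$

## B A Remark on Running Time

Algorithm 1 solves NP-hard problems on the sketch. Approximate solutions suffice if we allow more clusters. For fixed $\varepsilon$, the algorithm of [14] finds in polynomial time $O(k/\varepsilon)$ clusters whose cost is at most $1+\varepsilon$ times the optimal $k$-means cost (see also [2, Theorem B.1]).

**Corollary B.1.** *For $\varepsilon\in(0,1)$, there is an $(\varepsilon,k,O(k^2/\varepsilon^2))$-scheme of dimension $O(\varepsilon^{-1}\log(k/\varepsilon))$ whose decoder runs in polynomial time for every fixed $\varepsilon$.*

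*Proof.* Run the algorithm of [14] with accuracy $\varepsilon'=\varepsilon/40$ on $B$ to obtain $Y$. Run it again on every cluster of $Y$ to obtain $Z$. Let $W$ be the common refinement of $Y$ and $P$. Then
$$\mathrm{cost}_B(Y)\le(1+\varepsilon')\mathrm{cost}_B(P),\qquad\mathrm{cost}_B(Z)\le(1+\varepsilon')\mathrm{cost}_B(W).$$
Since $\mathrm{cost}_B(W)\le\mathrm{cost}_B(P)$, the two inequalities assumed in Lemma 5.2 hold with $\eta=1$ and $\zeta=\varepsilon'\mathrm{cost}_B(P)$. By Markov's inequality, $\zeta\le\frac\varepsilon4\mathrm{OPT}$ with probability at least $0.9$.

Apply Lemma 5.1 with $L\in O(k^2/\varepsilon^2)$ and $\delta=0.1$, choosing $m$ so that $\tau^2$ is a sufficiently small multiple of $\varepsilon$. Lemma 5.2 then gives $\mathrm{cost}_A(Z)\le(1+\varepsilon)\mathrm{OPT}$. $\square$
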